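\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\I}{\mathrm{I}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dl}{\,\mathrm{d}\lambda}

\begin{document}

\begin{center}
{\Large\bf Locally rate-optimal confidence intervals for the index of increase via counting hidden oscillations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.} A function $h$ is observed at $n$ equidistant points with normal errors of known variance. We study confidence intervals for its total variation, for every functional $\int\ell(h')$ with convex Lipschitz $\ell$, and for its index of increase. Coverage is required whenever $h'$ is $\gamma$-H\"older with a known exponent $\gamma\le1$ and a known constant $L$. At each individual function with H\"older constant at most $L/2$, we determine the shortest possible expected length, up to constant factors in the length and in the sample size, and up to an additive term $n^{-(1+\gamma)/(3+2\gamma)}$ that is unavoidable for the total variation. We then construct a single interval that attains this length at all such functions having a quarter of a derivative more than was assumed. For the total variation and the index, we prove that no interval does so under any smaller surplus of smoothness. The results on the index assume that the total variation is bounded away from zero and infinity.

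\medskip
{\it Key words and phrases:} index of increase, total variation, honest confidence interval, adaptation, non-smooth functional, measurement errors.

\medskip
{\it MSC:} Primary: 62G15; Secondary: 62G08, 62G20.
\end{quote}

\section{Introduction}

Growth curves, response curves and marginal utilities often rise on some stretches and fall on others, and one wishes to say how close to increasing they are. The index of increase of Davydov and Zitikis (2017) does so by recording which share of the total movement of a function is upward. Chen and Zitikis (2017) have used it to compare student performance across subjects.

Chen, Davydov, Gribkova and Zitikis (2018) took up the case when the function is measured with errors. They averaged the data within groups and showed that the resulting estimator has error $O_{\Pb}(n^{-\gamma/(3+2\gamma)})$ when the derivative is $\gamma$-H\"older. Their aim was to tell the practitioner how often to measure in order to reach a given precision. They reported bootstrap intervals, without a theorem on coverage. This leaves two questions. How short can a valid interval be at the function that is actually being measured? Can one interval be that short without being told the function?

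The literature on non-smooth functionals is mainly concerned with the worst case. For the $L_1$ norm of a signal, the worst-case error improves on that of plug-in estimators by logarithms only (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). Testing the size of such a norm can be much easier than estimating it (Ingster, 2001; Kania et al., 2025), which suggests that intervals of random length may do much better at particular functions.

The shortest expected length at a given parameter value goes back to Pratt (1961). For linear functionals it is governed by pairs of hypotheses, and over symmetric smoothness classes little can be gained by adapting (Low, 1997; Cai and Low, 2004; Armstrong and Koles\'ar, 2018). Under shape constraints, intervals that are optimal at every function exist for a function value (Cai et al., 2013) and for the minimum of a convex function (Cai et al., 2024). Confidence balls in $L_2$ adapt to a limited range of smoothness classes (Robins and van der Vaart, 2006; Bull and Nickl, 2013). Instance-by-instance rates are also known for goodness-of-fit tests (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019). We are not aware of a published counterpart for confidence intervals for a non-smooth integral functional.

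In this paper we answer both questions, for normal errors and a H\"older ball of known exponent and radius. At every function in the ball of half that radius, the shortest length is the amount of oscillation that can be hidden in the noise around that function. We compute it without logarithmic losses, up to constants and an additive term that is already incurred when estimating $h(0)$. A single interval attains it throughout a H\"older ball of exponent $\beta$ when $\beta\ge\gamma+1/4$, and for the index and the total variation this condition is also necessary. For example, when $\gamma=1$, our interval for the index has expected length $O(n^{-2/5})$ at smooth functions with non-degenerate critical points. This is the square of the error bound of Chen et al.\ (2018). All the results on the index require the total variation to be bounded away from zero and infinity.

Section~\ref{sec-index} introduces the model and the benchmark. Section~\ref{sec-short} shows that the benchmark is the shortest possible length. In Section~\ref{sec-adapt} we construct the adaptive interval and prove that the quarter cannot be reduced. Section~\ref{sec-errors} extends the construction, with asymptotic coverage, to non-normal errors of unknown variance. Section~\ref{sec-end} concludes.

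\section{The index and its benchmark}\label{sec-index}

Let $\lambda$ be the Lebesgue measure. For $h\in C^1[0,1]$, put $\V_\pm(h)=\int_0^1(h')_\pm\dl$. The total variation is $\V=\V_++\V_-$, and the index of increase of a non-constant $h$ is
\begin{equation}\label{index}
\I(h)=\frac{\V_+(h)}{\V(h)}=\frac12+\frac{h(1)-h(0)}{2\V(h)} .
\end{equation}
We treat $\V$ as a special case of
\[
\T(h)=\int_0^1\ell(h')\dl ,
\]
where $\ell$ is any convex $1$-Lipschitz function. Other examples are $\V_\pm$ and the length of the graph. The data are
\begin{equation}\label{model}
Y_i=h(t_i)+\sigma\varepsilon_i,\qquad t_i=\frac{i-1}{n-1},\quad i=1,\dots,n,
\end{equation}
with independent standard normal $\varepsilon_i$ and known $\sigma>0$. We write $\langle f,g\rangle=\sum_i f(t_i)g(t_i)$.

For $\beta\in(0,1]$, let $\HH_\beta(R)$ consist of all $h$ whose derivative is $\beta$-H\"older with constant $R$. For $\beta\in(1,2]$, we require instead that $h''$ be $(\beta-1)$-H\"older with constant $R$. Fix $\gamma\in(0,1]$, $L>0$ and $\delta\in(0,1/4]$. A possibly randomized interval $\CC$ is \emph{honest} if it covers the functional in question with probability at least $1-\delta$ at every $g\in\HH_\gamma(L)$, constant $g$ being excluded in the case of the index. Some restriction of this kind is needed, since otherwise $g$ could oscillate arbitrarily between the design points (see Donoho, 1988, for the general phenomenon). The shortest expected length at $h$ is
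\[
\LL_n(h)=\inf\big\{\E_h|\CC| : \CC\text{ is honest}\big\}.
\]

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma,L,\sigma,\delta$ and, for the index, on the number $\tau$ in Theorem~\ref{th-short}. The sample size exceeds a threshold with the same dependence. None of these depends on $h$ or $\ell$.

A \emph{cell} of level $k\ge0$ is an interval $G=[(j-1)2^{-k},j2^{-k})\subset[0,1]$, the last one being closed. Its ancestor $j$ levels up is denoted by $G^{(j)}$. Put
\[
a_G=|G|^\gamma,\qquad \nu_G=n|G|^{3+2\gamma},\qquad q(\nu)=\nu^2e^{\nu},\qquad r_n=n^{-(1+\gamma)/(3+2\gamma)},
\]
and write $q_G=q(\nu_G)$. Note that $|G|^{1+\gamma}=r_n\nu_G^{(1+\gamma)/(3+2\gamma)}$. For $A>0$, define
\[
S(y,a)=\ell(y+a)+\ell(y-a)-2\ell(y),\qquad w_G^A(h)=\int_G S(h',Aa_G)\dl .
\]
Call $(p_G)$ \emph{feasible} if $0\le p_G\le1$ and $\sum_Gp_G^2q_G\le1$, where sums run over cells of all levels. For non-negative weights $v=(v_G)$ and real $n\ge1$, let
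\begin{equation}\label{bench}
\|v\|_n=\sup_{p\text{ feasible}}\sum_Gp_Gv_G,\qquad \Lambda_n(h)=\|w^1(h)\|_n .
\end{equation}
Both quantities are non-increasing in $n$. Our benchmark is
\[
\Psi_n(h)=\begin{cases} r_n+\Lambda_n(h)&\text{for the functional }\T,\\[2pt]
r_n+|\I(h)-1/2|\,\Lambda_n(h)&\text{for the index, with }\ell(y)=|y|.\end{cases}
\]

To see what (\ref{bench}) means, consider a bump on $G$ that is as steep as the H\"older condition permits. Its slope is of order $a_G$, and its squared signal-to-noise ratio is of order $\nu_G$. If it is added to $h$ with probability $p_G$ and a random sign, then it raises $\T$ by about $p_Gw_G^1$ on average, at a chi-square cost of about $p_G^2q_G$. Thus $\Lambda_n(h)$ is the largest increase that can be hidden at a bounded total cost.

For the total variation, the benchmark can be read off the distribution of the slope.

\begin{proposition}\label{prop-form}
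Let $\ell(y)=|y|$, $h\in\HH_\gamma(L)$, $F(a)=\lambda\{|h'|\le a\}$ and $a_k=2^{-k\gamma}$. Put
\[
\Phi_n(h)=\inf_{K\ge0}\bigg\{a_KF(a_K)+\frac1n\bigg(\sum_{k<K}F(a_k)\,a_k^{-2-5/\gamma}\exp\big(-na_k^{2+3/\gamma}\big)\bigg)^{1/2}\bigg\}.
\]
Then $\Lambda_n(h)\le C\Phi_n(h)$ and $\Phi_{32n}(h)\le C(r_n+\Lambda_n(h))$.
\end{proposition}

We precede the proof with two lemmas that are used throughout the paper. Convexity gives $0\le S(y,a)\le2a$ and $S(y,\theta a)\le\theta S(y,a)$ for $\theta\in[0,1]$. It also gives
\begin{equation}\label{conv}
S(y,a)\le a\big(\ell'_+(y+a)-\ell'_-(y-a)\big)\le S(y,2a),
\end{equation}
where $\ell'_\pm$ are the one-sided derivatives. In particular, $S(y,a)\le S(z,4a)$ when $|y-z|\le a$.

\begin{lemma}\label{le-scale}
For $A>0$, an integer $j\ge0$ and $D=2^{j(3+2\gamma)}$, we have
$\|w^{2^{j\gamma}A}\|_{Dn}\le\|w^A\|_n+C_{j,A}/n$. Consequently,
\begin{equation}\label{scale}
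\Lambda_{C_An}-C_A/n\le\|w^A\|_n\le\Lambda_{n/C_A}+C_A/n,\qquad
\Lambda_{Dn}\le2^{-j\gamma}\Lambda_n+C_j/n .
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be feasible for the sample size $Dn$, and put $p'_H=\max\{p_G:G^{(j)}=H\}$. The cells in this maximum satisfy $Dn|G|^{3+2\gamma}=n|H|^{3+2\gamma}$, and their weights $w_G^{2^{j\gamma}A}$ add up to $w_H^A$. Hence $p'$ is feasible for $n$, and the levels $k\ge j$ contribute at most $\|w^A\|_n$. On the remaining levels, feasibility forces $p_G\le1/n$. Bounds (\ref{scale}) follow because $w^A$ increases with $A$ and $w^1\le2^{-j\gamma}w^{2^{j\gamma}}$.
\end{proof}

\begin{lemma}\label{le-thresh}
Suppose that $v_G\le v_H$ whenever $G\subset H$, and that $\sum_{G\subseteq H}v_G\le v_H/(1-2^{-\gamma})$ whenever $\nu_H\le1$. For $x>0$, put
\[
p_G=\min\{1,v_G/(xq_G)\},\qquad\Gamma(x)=\sum_Gp_G^2q_G,
\]
and call $G$ saturated if $p_G=1$. If $x\ge\|v\|_n$, then $\Gamma(x)\le1$. If $\Gamma(x)\le1$, then saturated cells have $\nu_G<1$, and
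\[
\sum_{G\text{ maximal saturated}}v_G\le Cx,\qquad\sum_{G\text{ unsaturated}}\frac{v_G^2}{q_G}\le x^2,\qquad\|v\|_n\le C_0x,
\]
with $C_0$ depending only on $\gamma$.
\end{lemma}

\begin{proof}
We have $\Gamma(x)\le\sum q_G<\infty$ and $v_G\ge xp_Gq_G$. If $\Gamma(x)>1$, then $p/\sqrt{\Gamma(x)}$ is feasible, and so $\|v\|_n\ge x\sqrt{\Gamma(x)}>x$.

Now let $\Gamma(x)\le1$. The second inequality is immediate. Saturated cells have $\sum q_G\le1$ and hence $\nu_G<1$. A maximal one has an unsaturated parent $H$, and thus $v_G\le v_H<xq_H\le Cxq_G$. This gives the first inequality. For the third, use the summability assumption inside the maximal saturated cells and the Cauchy--Schwarz inequality on the unsaturated cells.
\end{proof}

The weights $w^A$ satisfy the assumptions of Lemma~\ref{le-thresh}, because $S(y,\theta a)\le\theta S(y,a)$.

\begin{proof}[Proof of Proposition \ref{prop-form}]
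Here $S(y,a)=2(a-|y|)_+$. Write $d_k=2^{-k(1+\gamma)}$, and let $q_k$ be the value of $q_G$ at level $k$. The second term in $\Phi_n$ equals $(\sum_{k<K}F(a_k)2^kd_k^2/q_k)^{1/2}$. At level $k$ we have $w_G^1\le2d_k$ and $\sum_Gw_G^1\le2a_kF(a_k)$. Bounding $p_G$ by $1$ for $k\ge K$ and using the Cauchy--Schwarz inequality for $k<K$, we get $\Lambda_n\le C\Phi_n$.

Next let $x=r_n+\Lambda_n$, so that $\Gamma(x)\le1$ for $v=w^1$. The number $N_k$ of level-$k$ cells that meet $\{|h'|\le a_{k+1}\}$ is at least $2^kF(a_{k+1})$. By H\"older continuity, each of them has $w_G^1\ge cd_k$. Hence
\[
\sum_kN_k\min\{q_k,d_k^2/(x^2q_k)\}\le C.
\]
Let $K$ be the first level with $d_K\ge xq_K$. Since $x\ge r_n$, this level has $\nu_G<1$, and so $d_K<xq_{K-1}\le Cxq_K$. It follows that
\[
a_KF(a_{K+1})\le N_Kd_K\le Cx,\qquad\sum_{k<K}F(a_{k+1})2^kd_k^2/q_k\le Cx^2 .
\]
Multiplying $n$ by $2^{3+2\gamma}\le32$ shifts the sequence $q_k$ by one level. Using $K+1$ in the definition of $\Phi$, and noting that the term with $k=0$ is at most $n^{-2}$, we obtain $\Phi_{32n}\le Cx$.
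\end{proof}

\section{The shortest interval}\label{sec-short}

The following theorem answers the first question of the introduction.

\begin{theorem}\label{th-short}
Let $h\in\HH_\gamma(L/2)$. In the case of the index, assume also that $\tau\le\V(h)\le1/\tau$ for some $\tau>0$. Then, for every functional $\T$ and for the index,
\begin{equation}\label{short}
c\,\Psi_{Cn}(h)\le r_n+\LL_n(h)\le C\,\Psi_{n/C}(h).
\end{equation}
Moreover, $\LL_n(h)\ge cr_n$ for the total variation, and also for the index if $\min\{\V_+(h),\V_-(h)\}\ge\tau$. In these two cases the term $r_n$ can be dropped from the middle of (\ref{short}).
\end{theorem}

By the last bound in (\ref{scale}), the constants in front of $\Psi$ can be absorbed into the sample size. In the two cases just mentioned we therefore have
\[
\Psi_{Cn}(h)\le\LL_n(h)\le\Psi_{n/C}(h).
\]
Thus, for each such function, the sampling frequency needed to certify a small precision $\epsilon$ is, up to a constant factor, the smallest $n$ with $\Psi_n(h)\le\epsilon$.

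To illustrate, suppose that $F(a)\asymp a^\omega$ when $a\to0$, where $0\le\omega\le1/\gamma$. The two terms of $\Phi_n$ balance at $a_K\asymp n^{-2\gamma/(5+4\gamma+\omega\gamma)}$, where the exponential factor is bounded away from zero. Hence, for the total variation,
\begin{equation}\label{power}
\LL_n(h)\asymp n^{-2\gamma(1+\omega)/(5+4\gamma+\omega\gamma)} .
\end{equation}
The same order holds for the index when $\I(h)\notin\{0,1/2,1\}$. When $\I(h)=1/2$, the order is $r_n$. Table~\ref{tab} gives some cases with $\gamma=1$. All eight test functions of Chen et al.\ (2018) are of the kind described in its first row. Their error bound $n^{-1/5}$ calls for $n\asymp\epsilon^{-5}$ in every row.

\begin{table}[h!]\small\centering
\begin{tabular}{l|cc}
\hline\hline
Zeros of $h'$ & Shortest length & Sample size for length $\epsilon$\\
\hline
None, or only simple ones & $n^{-2/5}$ & $\epsilon^{-5/2}$\\
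Finitely many, of highest order $m$ & $n^{-2(m+1)/(9m+1)}$ & $\epsilon^{-(9m+1)/(2m+2)}$\\
A whole interval & $n^{-2/9}$ & $\epsilon^{-9/2}$\\
\hline
\end{tabular}
\caption{Orders of magnitude for the total variation of a fixed smooth $h$ when $\gamma=1$.}\label{tab}
\end{table}

\subsection{Proof of Theorem \ref{th-short}}

The upper bound is the case $h_0=h$, $R=0$ of Theorem~\ref{th-adapt} below. For the lower bound we use sparse mixtures, as in Ingster and Suslina (2003), but place bumps on all scales at once. Let $\kappa\in(0,1]$ be a small constant, let $K$ be a large one, and put $\eta=10^{-3}$.

\medskip\noindent{\it Step 1: choice of cells.} Put $v_G=\min\{w_G^\kappa(h),2r_n\}$. These weights satisfy the assumptions of Lemma~\ref{le-thresh}, and $w_G^\kappa\le v_G\max\{1,\nu_G\}$. If $p$ is feasible for $3n$, then $p_G\max\{1,\nu_G\}$ is feasible for $n$. Hence, by (\ref{scale}),
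\[
\|v\|_n\ge\|w^\kappa\|_{3n}\ge\Lambda_{Cn}(h)-C/n .
\]
Let $x=\|v\|_n/(2C_0)$. If $x<Kr_n$, the lower bound in (\ref{short}) is trivial, and so we assume $x\ge Kr_n$. By Lemma~\ref{le-thresh} we have $\Gamma(x)>1$. Call $p_G^2q_G$ the cost of $G$. It is at most $v_G/x\le2/K$, and also at most $v_G^2/(x^2q_G)$.

Cells shorter than $n^{-1/2}$ have total cost at most $Cn^{-1/2}$. The first and last cells of all levels have total cost at most $C/K$, as we see by using the bound $v_G/x$ when $\nu_G\le1$ and the bound $v_G^2/(x^2q_G)$ otherwise. After discarding all these cells, a cost of at least $1/2$ remains.

Split the remaining cells into $18$ classes, according to their level modulo $6$ and their position modulo $3$. Let $G^*\subset[0,1]$ be the union of $G$ and its two neighbours, and divide it into $64$ equal pieces. Take two different cells $G,H$ of one class with $|G|\le|H|$. Since $64\equiv1\pmod 3$, either $G^*$ and $H^*$ have disjoint interiors, or $G^*$ lies in one piece of $H^*$. (This device is standard in harmonic analysis; see Wilson, 2008.) Some class has cost at least $1/36$. In it we select a finite family $\mathcal G$ of total cost $\Gamma'\in[\eta,2\eta]$.

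\medskip\noindent{\it Step 2: orthogonal bumps.} For each $G\in\mathcal G$ there is a $C^1$ function $u_G$, supported in $G^*$ and quadratic on each of its pieces, such that
\[
u_G'=\kappa a_G\text{ on }G,\qquad|u_G''|\le C\kappa|G|^{\gamma-1},\qquad\langle u_G,P\rangle=0\text{ for all quadratics }P .
\]
To see this, rescale $G^*$ to $[0,3]$. Take a fixed spline with slope $1$ on $[1,2]$, and correct it by a combination of three quadratic B-splines with disjoint supports in $[0,1]$. The matrix of their moments of orders $0,1,2$ is invertible, because a quadratic orthogonal to all three would have three zeros. The same is true, with a bounded inverse, for the Riemann sums, since $n|G|\ge\sqrt n$.

By Step 1, the $u_G$ are mutually orthogonal. For small $\kappa$ we have $m_G^2:=\langle u_G,u_G\rangle/\sigma^2\le\nu_G$, and every signed sum of bumps with non-overlapping supports belongs to $\HH_\gamma(L/2)$.

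\medskip\noindent{\it Step 3: the prior.} Let $B_G$ be Bernoulli variables with means $p_G$, and let $\epsilon_G$ be symmetric signs, all independent. Call $G\in\mathcal G$ \emph{active} if $B_G=1$ and $B_H=0$ for all $H\in\mathcal G$ with $H^*\supsetneq G^*$. Put
\[
g=h+\sum_{G\text{ active}}\epsilon_Gu_G .
\]
Then $g\in\HH_\gamma(L)$, and $g$ has the same endpoint values as $h$.

Order $\mathcal G$ by decreasing length, and let $Z_G=\langle Y-h,u_G\rangle/(\sigma^2m_G)$. Condition on all $B_H,\epsilon_H,Z_H$ that precede $G$. The law of $Z_G$ is then either $N(0,1)$ or
\[
(1-p_G)N(0,1)+\tfrac12p_GN(m_G,1)+\tfrac12p_GN(-m_G,1).
\]
The chi-square divergence of the latter from $N(0,1)$ is $p_G^2(\cosh m_G^2-1)\le p_G^2q_G$. The part of $Y-h$ that is orthogonal to all the bumps is independent noise. By the chain rule and convexity, the Kullback--Leibler divergence of the mixture from $\Pb_h$ is at most $2\eta$. Hence their total variation distance is at most $\sqrt\eta$.

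\medskip\noindent{\it Step 4: the gain.} Put $y_G=xp_Gq_G\le v_G\le2r_n$. The sum $\sum B_Gy_G$ has mean $x\Gamma'$ and variance at most $2r_nx\Gamma'$. For large $K$, it is at least $3x\Gamma'/4$ with probability at least $0.95$.

We next bound the contribution of the inactive cells. For $j\ge1$, each $G$ has at most one $H\in\mathcal G$ that lies $6j$ levels up and satisfies $H^*\supset G^*$. Each $H$ arises from at most $64^j$ cells $G$, and $q_G\le64^{-6j}q_H$. Summing over such pairs and using the Cauchy--Schwarz inequality, we get
\[
\E\sum_{G\text{ inactive}}B_Gy_G\le x\sum_{j\ge1}\sum_{(G,H)}p_Gp_Hq_G\le x\Gamma'\sum_{j\ge1}64^{-5j/2}.
\]
By Markov's inequality, $\sum_{\text{active}}y_G\ge x\eta/2$ with probability at least $0.9$.

An active bump changes $\T$ by $e_G+\epsilon_Go_G$, where $e_G$ and $o_G$ are non-random and
\[
e_G=\frac12\int S(h',|u_G'|)\dl\ge\frac{w_G^\kappa}2\ge\frac{y_G}2 .
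\]
Given the active set, $\sum\epsilon_Go_G$ is symmetric. Hence $\T(g)\ge\T(h)+x\eta/4$ with prior probability at least $0.45$. Under $\Pb_h$, an honest interval therefore contains $\T(h)$ and reaches $\T(h)+x\eta/4$ with probability at least
\[
0.45(1-\delta)-\sqrt\eta-\delta>0.05 .
\]
This proves $\LL_n(h)\ge cx$ for $\T$. For the index, (\ref{index}) shows that increasing $\V$ by $y$ while keeping the endpoints fixed moves $\I$ towards $1/2$ by $|\I(h)-1/2|\,y/(\V(h)+y)$. Since $x\le C$, the same argument gives $\LL_n(h)\ge c|\I(h)-1/2|x$. This proves (\ref{short}).

\medskip\noindent{\it Step 5: the bound $cr_n$.} Let $b=n^{-1/(3+2\gamma)}$, and define $u_s$ by $u_s'(t)=\kappa(s-t)_+^\gamma$ and $u_s(1)=0$. For small $\kappa$ and $s\le2b$, the functions $h\pm u_s$ belong to $\HH_\gamma(L)$, and their laws are within total variation distance $\sqrt\eta$ of $\Pb_h$. It suffices to show that one of them changes the functional by $cr_n$.

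If $h'$ has no zero in $[0,b]$, then one of $h\pm u_b$ increases $\V$ by $\int u_b'\dl\ge cr_n$. Otherwise $|h'|\le\kappa b^\gamma/2$ on a subinterval of $[0,b]$ of length $cb$, and then
\[
\V(h+u_{2b})+\V(h-u_{2b})-2\V(h)=2\int(u_{2b}'-|h'|)_+\dl\ge cr_n .
\]
Finally, adding $u_b$ raises $\V_+$ by some $\pi_+\ge0$ and lowers $\V_-$ by some $\pi_-\ge0$, where $\pi_++\pi_-=\int u_b'\dl$. The index rises by
\[
\frac{\pi_+\V_-(h)+\pi_-\V_+(h)}{\V(h)\V(h+u_b)},
\]
which is at least $cr_n$ when $\V_\pm(h)\ge\tau$. Theorem~\ref{th-short} is proved. \qed

\section{Adaptation}\label{sec-adapt}

The interval that attains $\LL_n(h)$ may depend on $h$. The next two theorems determine when this dependence can be removed.

\begin{theorem}\label{th-adapt}
Fix $h_0\in\HH_\gamma(L)$, for example $h_0=0$. For every functional $\T$ and for the index, there is an honest interval $\CC_n$ with the following property. Let $R\ge0$, let $h\in\HH_\gamma(L)$ satisfy $h-h_0\in\HH_{\gamma+1/4}(R)$, and in the case of the index let $\V(h)\ge\tau$. Then, for $n\ge n_0(R)$,
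\[
\E_h|\CC_n|\le C(1+R^2)\,\Psi_{n/C}(h).
\]
The interval does not depend on $R$, and $C$ and $n_0(R)$ do not depend on $h_0$. The interval for $\T$ is never longer than $Cn^{-\gamma/(3+2\gamma)}$.
\end{theorem}

\begin{theorem}\label{th-sharp}
Let $\gamma\le\beta<\gamma+1/4$ and $R>0$. There are $\epsilon,\tau>0$ such that the following holds for every $D\ge1$ and all sufficiently large $n$. Every honest interval $\CC$ for the total variation, or for the index, satisfies
\[
\E_h|\CC|\ge n^\epsilon\,\Psi_{n/D}(h)
\]
for some increasing $h\in\HH_\gamma(L/2)\cap\HH_\beta(R)$ with $\tau\le\V(h)\le1/\tau$.
\end{theorem}

Call a sequence of honest intervals \emph{locally rate-optimal} on a set of functions if, for some constants $C$ and $D$,
\[
\E_h|\CC_n|\le C\big(r_n+\LL_{\lfloor n/D\rfloor}(h)\big)
\]
for all $h$ in the set and all large $n$. Let $\beta\in[\gamma,2]$ and $R>0$. Theorems \ref{th-short}, \ref{th-adapt} and \ref{th-sharp} together give the following conclusion.
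\begin{quote}
\emph{Locally rate-optimal intervals for the total variation exist on $\HH_\gamma(L/2)\cap\HH_\beta(R)$ if and only if $\beta\ge\gamma+1/4$. The same is true for the index on the subset where $\tau\le\V\le1/\tau$, for every sufficiently small $\tau$.}
\end{quote}

The quarter has a simple origin. At a scale $b$ where signal and noise are comparable, $h$ has about $1/b$ standardized wavelet coefficients, each of size at most about $b^{\beta-\gamma}$. They do not disturb a search for rare bumps as long as the sum of their fourth powers stays bounded, that is, as long as $b^{4(\beta-\gamma)-1}\lesssim1$.

The interval below uses auxiliary randomization, which can be removed. Construct it as $[A,B]$ at level $1-\delta/3$, and keep those $y$ for which both $\Pb(A\le y\mid Y)$ and $\Pb(B\ge y\mid Y)$ are at least $2/3$. By Markov's inequality, this non-randomized interval is honest, and its expected length is at most three times as large.

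\subsection{Construction of the interval}

We linearize $\T$ at a pilot estimate and estimate the linear part from group averages. The remainder is controlled by a weighted count of the cells on which the pilot may be wrong. The following lemma provides an upper confidence bound for such a count.

\begin{lemma}\label{le-count}
For each $\mu>0$ there is a function $\psi_\mu$ with the following properties, in which $\rho(\mu)=q(\mu^2/36)^{-1/2}$. If $Z\sim N(z,1)$ and $|z|\le1$, then $\E\psi_\mu(Z)\le C\rho(\mu)z^2$. For finitely many independent $Z_H\sim N(z_H,1)$, arbitrary $z_H$, and $c_H\ge0$,
\begin{equation}\label{count}
\E\Big(\sum_Hc_H\mathbf 1\{|z_H|>\mu_H\}-\sum_Hc_H\psi_{\mu_H}(Z_H)\Big)_+\le C\Big(\sum_Hc_H^2\rho(\mu_H)^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=1+\mu/2$ and $\pi(z)=\Pb(|N(z,1)|>\theta)$, and define
\[
\psi_\mu(y)=\frac{\mathbf 1\{|y|>\theta\}-\pi(0)}{\pi(\mu)-\pi(0)} .
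\]
With $\varphi$ the standard normal density, $\pi'(z)=2\varphi(\theta)e^{-z^2/2}\sinh(\theta z)$.

If $\mu\le6$, then $\pi'(z)\asymp z$ on $[0,6]$, and so $\pi(\mu)-\pi(0)\asymp\mu^2\asymp1/\rho(\mu)$. If $\mu>6$, then $\pi(0)\le e^{-\mu^2/8}$ and $1-\pi(\mu)\le e^{-\mu^2/18}$. Hence $\pi(\mu)-\pi(0)\ge1/2$, and also $\pi'(z)\le C\mu e^{-\mu^2/8}z$ on $[0,1]$. In both cases the first assertion follows, and the variance of $\psi_\mu(Z)$ is at most $C\rho(\mu)^2$ when $z=0$ or $z=\mu$.

The function $\pi$ increases with $|z|$. Therefore the left side of (\ref{count}) can only grow if we replace $z_H$ in the law of $Z_H$ by $\mu_H$ when $|z_H|>\mu_H$, and by $0$ otherwise. After this replacement the second sum has the first sum as its mean, and (\ref{count}) follows from the variance bound.
\end{proof}

\noindent{\it Projections.} Let $k_1$ be the first level at which $\sum_Gq_G\le1$, the sum being over the cells of that level, and put $a=2^{-k_1\gamma}$. Let $k_0$ be the last level with $n2^{-3k_0}a^2\ge\log^2n$, and put $B=2^{-k_0}$. Then $2^{-k_1}\asymp n^{-2/(5+4\gamma)}$ and $B\asymp(\log n)^{2/3}n^{-5/(15+12\gamma)}$. Since $\gamma\le1$,
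\begin{equation}\label{levels}
nB^{3+2\gamma}\to\infty,\qquad nB^{7/2+2\gamma}\to0,\qquad B^{\gamma+1/4}/a\to0 .
\end{equation}
For $k\le k_1$, let $\Pi_k$ be the least-squares projection onto the functions that are quadratic on each cell of level $k$. Derivatives of such functions are taken cell by cell. By equivalence of norms, a quadratic $P$ on such a cell satisfies
\begin{equation}\label{norms}
\sup_G\big(|P|+|G|\,|P'|\big)\le C\bigg(\frac1{n|G|}\sum_{t_i\in G}P(t_i)^2\bigg)^{1/2}.
\end{equation}
Comparison with a Taylor polynomial then gives, for $u\in\HH_\beta(R)$,
\begin{equation}\label{approx}
|u-\Pi_ku|+|G|\,|u'-(\Pi_ku)'|\le CR|G|^{1+\beta}\quad\text{on }G.
\end{equation}
For a cell $H$ of level $k<k_1$, let $\phi_{H,1},\phi_{H,2},\phi_{H,3}$ be an orthonormal basis of the part of the range of $\Pi_{k+1}-\Pi_k$ that is supported on $H$. These are discrete versions of the wavelets of Alpert (1993). They are mutually orthogonal over all $H$, and $|\phi_{H,i}'|\le C(n|H|^3)^{-1/2}$.

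\medskip\noindent{\it A crude interval.} Choose $k$ with $2^{-k}\asymp n^{-1/(3+2\gamma)}$, and put $\widetilde\T=\int\ell((\Pi_kY)')\dl$. By (\ref{norms}) and (\ref{approx}), for every $g\in\HH_\gamma(L)$ and $p\ge1$,
\begin{equation}\label{crude}
\E_g|\widetilde\T-\T(g)|^p\le C_p\,n^{-p\gamma/(3+2\gamma)} .
\end{equation}
Thus $\CC^0=[\widetilde\T\pm Cn^{-\gamma/(3+2\gamma)}]$ has coverage at least $1-\delta/4$.

\medskip\noindent{\it The pilot.} Adding and subtracting an independent $N(0,\sigma^2)$ sample produces two independent data sets $Y^{(1)}$ and $Y^{(2)}$, each with error variance $2\sigma^2$ (e.g., Nemirovski, 2000). Put
\[
f=h_0'+\big(\Pi_{k_0}(Y^{(1)}-h_0)\big)' .
\]
Let $A\ge L+4$ be the constant in (\ref{regular}) below. We check whether the oscillation of $f$ on the closure of $G$ is at most $Aa_G$ for every cell $G$ of level at most $k_1$. If the check fails, we report $\CC^0$. Otherwise we continue.

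\medskip\noindent{\it The groups.} Put $v_G=\int_GS(f,4Aa_G)\dl$ for levels up to $k_1$, and $v_G=0$ for finer levels. Let $x=r_n+\|v\|_{n/36}$, and apply Lemma~\ref{le-thresh} with the sample size $n/36$. Let $\PP$ be the partition of $[0,1]$ formed by the maximal cells among those that are saturated or of level $k_1$. Let $\mathcal A$ be the set of strict ancestors of its members. The indicator of level $k_1$ is feasible, and so
\begin{equation}\label{groups}
\sum_{G\in\PP}v_G\le Cx,\qquad\sum_{G\in\mathcal A}\frac{v_G^2}{q(\nu_G/36)}\le x^2,\qquad\nu_G\le36\ \text{ for }G\in\PP .
\end{equation}
By (\ref{levels}), all members of $\PP$ have level greater than $k_0$.

\medskip\noindent{\it The linear part.} For an endpoint $e$ of a member of $\PP$, put $s_e=\ell'_+(f(e))$. On $G\in\PP$ with endpoints $e<e'$, put $\Delta_G=s_{e'}-s_e$ and $s(t)=s_e+\Delta_GF_G(t)$, where $F_G$ is the empirical distribution function of the design points in $G$. Writing $\bar g_G$ for the average of $g$ over these points, we have the exact identity
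\[
\int_0^1sg'\dl=s_1g(1)-s_0g(0)-\sum_{G\in\PP}\Delta_G\,\bar g_G .
\]
Let $\ell^*$ be the convex conjugate of $\ell$, and put $\T_0(g)=\int(sg'-\ell^*(s))\dl$. We obtain an estimator $\widehat\T$ of $\T_0(g)$ by replacing $\bar g_G$ with the group average of $Y^{(2)}$, and $g(0),g(1)$ with the values of $\Pi_kY^{(2)}$, where $k$ is the level used for $\CC^0$. By (\ref{norms}) and (\ref{approx}), these two endpoint estimates have mean squared error at most $Cr_n^2$.

\medskip\noindent{\it The count.} Put $Z_{H,i}=\langle Y^{(2)}-h_0,\phi_{H,i}\rangle/(\sqrt2\sigma)$. These variables are independent and normal with unit variance, and we denote their means by $z_{H,i}$. Let $m_j=2^{23j/8}$ and $\mu_{G,j}=(m_j\nu_G)^{1/2}$. Let $\mathcal A_j$ consist of the members of $\mathcal A$ whose level is at least $k_0+j$. Define
\[
U=\sum_{j\ge1}\sum_{i=1}^3U_{j,i},\qquad U_{j,i}=\sum_{G\in\mathcal A_j}v_G\,\psi_{\mu_{G,j}}\big(Z_{G^{(j)},i}\big).
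\]
The interval for $\T$ is
\begin{equation}\label{interval}
\CC_n=\CC^0\cap\big[\widehat\T-C_1x,\ \widehat\T+2U_++C_1x\big],
\end{equation}
where $C_1$ is a sufficiently large constant.

\subsection{Proof of Theorem \ref{th-adapt}}

Let $E$ be the event that the noise part of $f$ is bounded by $a$ in absolute value on $[0,1]$. By (\ref{norms}), its supremum on each cell of level $k_0$ is at most $Ca/\log n$ times a $\chi_3$ variable. Hence $\Pb(E^c)\le1/n$, whatever the true function is.

\medskip\noindent{\it Step 1: coverage.} Let $g\in\HH_\gamma(L)$ be the true function. We condition on $Y^{(1)}$, and assume that $E$ holds and that the check is passed.

Call a cell $G$ of level $k\in[k_0,k_1]$ \emph{regular} if $|z_{G^{(j)},i}|\le\mu_{G,j}$ for all $1\le j\le k-k_0$ and all $i$. Cells of level $k_0$ are thus regular. With $u=g-h_0$, we have
\[
g'-f=\big(u'-(\Pi_ku)'\big)+(\Pi_ku-\Pi_{k_0}u)'-\text{noise}.
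\]
On $G$, the first term is at most $Ca_G$ by (\ref{approx}), and the last is at most $a\le a_G$. If $G$ is regular, the ancestor $G^{(j)}$ contributes at most
\[
C\mu_{G,j}\big(n2^{3j}|G|^3\big)^{-1/2}=C2^{-j/16}a_G
\]
to the middle term. Consequently, there is a constant $A\ge L+4$ such that
\begin{equation}\label{regular}
|g'-f|\le Aa_G\quad\text{on every regular cell }G.
\end{equation}

Let $t\in G\in\PP$. The number $s(t)$ is a subgradient of $\ell$ at some point $y$ between the values of $f$ at the endpoints of $G$, and the check gives $|y-f(t)|\le Aa_G$. Let $H$ be the largest irregular cell that contains $G$, or $H=G$ if there is none. The parent of $H$ is regular, and so $|g'(t)-f(t)|\le2Aa_H$. By (\ref{conv}),
\[
0\le\ell(g'(t))-\ell(y)-s(t)(g'(t)-y)\le2S(f(t),4Aa_H).
\]
The expression in the middle is the integrand of $\T(g)-\T_0(g)$. Integrating and using (\ref{groups}), we obtain
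\begin{equation}\label{gap}
0\le\T(g)-\T_0(g)\le Cx+2\sum_{j,i}N_{j,i},\qquad N_{j,i}=\sum_{G\in\mathcal A_j}v_G\mathbf 1\{|z_{G^{(j)},i}|>\mu_{G,j}\}.
\end{equation}

For fixed $j$ and $i$, apply Lemma~\ref{le-count} with $c_H=\sum\{v_G:G\in\mathcal A_j,\ G^{(j)}=H\}$. We have $c_H^2\le2^j\sum v_G^2$, with the sum over the same cells, and $q(m_j\nu)\ge m_j^2q(\nu)$. Hence (\ref{groups}) gives
\begin{equation}\label{dev}
\E\big[(N_{j,i}-U_{j,i})_+\mid Y^{(1)}\big]\le C2^{j/2}m_j^{-1}x ,
\end{equation}
which is summable over $j$.

For the linear part, the check and (\ref{conv}) give $|\Delta_G|\le S(f(t),2Aa_G)/(Aa_G)$ for every $t\in G\in\PP$. Thus $|\Delta_G|\le v_G/|G|^{1+\gamma}$. The parent $H$ of $G$ belongs to $\mathcal A$, and it satisfies $v_G\le v_H$ and $q(\nu_H/36)\le C\nu_G$, because $\nu_G\le36$. Therefore
\[
\E\big[(\widehat\T-\T_0(g))^2\mid Y^{(1)}\big]\le Cr_n^2+C\sum_{G\in\PP}\frac{\Delta_G^2}{n|G|}\le Cr_n^2+C\sum_{G\in\PP}\frac{v_G^2}{\nu_G}\le Cx^2 .
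\]
Combine this with (\ref{gap}), (\ref{dev}) and Markov's inequality. For large $C_1$, the second interval in (\ref{interval}) misses $\T(g)$ with conditional probability at most $\delta/4$. The total probability of non-coverage is at most $\delta/4+\delta/4+1/n\le\delta$.

\medskip\noindent{\it Step 2: length.} Now let the true function be $h$, with $h-h_0\in\HH_{\gamma+1/4}(R)$. On $E$, bounds (\ref{approx}) and (\ref{levels}) give $|f-h'|\le2a$ for $n\ge n_0(R)$. Hence the check is passed, and $v_G\le w_G^{16A}(h)$ for all $G$. By Lemma~\ref{le-scale},
\begin{equation}\label{xbound}
x\le C\big(r_n+\Lambda_{n/C}(h)\big).
\end{equation}

It remains to bound $U_+$. The wavelets are orthogonal to quadratics, and so
\[
z_{H,i}^2\le CR^2n|H|^{7/2+2\gamma}=CR^2\nu_H|H|^{1/2}.
\]
By (\ref{levels}), this is at most $1$ on all levels from $k_0$ on. For $H=G^{(j)}$ it also yields $z_{H,i}^4\le CR^42^{11j}\nu_G^2|G|$, since $\gamma\le1$. The first assertion of Lemma~\ref{le-count}, the Cauchy--Schwarz inequality and (\ref{groups}) give
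\begin{align*}
\E\big[U_{j,i}\mid Y^{(1)}\big]
&\le Cx\bigg(\sum_{G\in\mathcal A_j}z_{G^{(j)},i}^4\,\frac{q(\nu_G/36)}{q(m_j\nu_G/36)}\bigg)^{1/2}\\
&\le CR^2x\bigg(2^{11j}m_j^{-4}\sum_G|G|\,(m_j\nu_G)^2e^{-m_j\nu_G/72}\bigg)^{1/2}\\
&\le CR^2x\,2^{-j/4}.
\end{align*}
In the last step we used that the lengths $|G|$ sum to $1$ on each level and that $\nu_G$ is geometric in the level. Since $(U_{j,i})_+\le U_{j,i}+(N_{j,i}-U_{j,i})_+$, it follows from (\ref{dev}) that
\[
\E\big[U_+\mid Y^{(1)}\big]\le C(1+R^2)x\quad\text{on }E.
\]
Outside $E$, the length is at most $|\CC^0|\le1$. Together with (\ref{xbound}), this proves the theorem for $\T$.

\medskip\noindent{\it Step 3: the index.} Let $\CC_\V$ be the above interval for $\V$ at level $1-\delta/2$. Let $\widehat d$ be the difference of the two endpoint estimates, so that $[\widehat d\pm Cr_n]$ covers $h(1)-h(0)$ with probability at least $1-\delta/2$. By (\ref{index}), the interval
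\[
[0,1]\cap\big\{1/2+d/(2y):\ |d-\widehat d|\le Cr_n,\ y\in\CC_\V,\ y>0\big\}
\]
is honest. By (\ref{crude}) with $p=(1+\gamma)/\gamma$, we have $\CC_\V\subset[\V(h)/2,\infty)$ outside an event of probability at most $Cr_n$. When this inclusion holds, the length is at most
\[
Cr_n+C\big|\widehat d-h(1)+h(0)\big|+C|\I(h)-1/2|\,|\CC_\V| .
\]
Taking expectations finishes the proof of Theorem~\ref{th-adapt}. \qed

\subsection{Proof of Theorem \ref{th-sharp}}

We compare many shallow bumps with a few steep ones, matching their moments in the manner of Lepski et al.\ (1999). Choose $\theta\in(\beta-\gamma,1/4)$, put $e=(1-4\theta)/3$, and let $b=n^{-1/(3+2\gamma-e)}$. Then $\nu:=nb^{3+2\gamma}=b^e\le1$.

Fix $\phi\in C_c^\infty(0,3)$ with $\phi'=1$ on $[1,2]$, and let $\kappa>0$ be small, depending also on $R$. Put
\[
u_j(t)=\kappa b^{1+\gamma}\phi\big(t/b-3(j-1)\big),\qquad j=1,\dots,M=\lfloor1/(6b)\rfloor .
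\]
Define $h_*$ by $h_*(0)=0$ and $h_*'(t)=\kappa b^\gamma/2+\kappa(t-1/2)_+^2$. We consider $h_*+\sum_j\xi_ju_j$ with independent symmetric $\xi_j$. Under the prior $\pi_0$, we let $|\xi_j|=b^\theta$. Under the prior $\pi_1$, we let $|\xi_j|=1$ with probability $p=b^{2\theta}$, and $\xi_j=0$ otherwise. All these functions belong to $\HH_\gamma(L/2)$ and have the same endpoint values.

Under $\pi_0$, the functions also belong to $\HH_\beta(R)$, and they satisfy $h'\ge\kappa b^\gamma/4$ for large $n$. Hence they have $\I=1$ and a common total variation, which is of order $\kappa$. Proposition~\ref{prop-form}, applied with the first $K$ such that $a_K<\kappa b^\gamma/4$, gives
\begin{equation}\label{small}
\Psi_{n/D}(h)\le C_D\big(r_n+n^{-1}b^{-\gamma-5/2}\big)\le C_D\,b^{\gamma+1/2-e}.
\end{equation}

Under $\pi_1$, with probability tending to one, at least $Mp/4$ of the $\xi_j$ equal $-1$. Each of them contributes at least $\kappa b^{1+\gamma}/2$ to $\V_-$. Hence $\V$ is larger, and $\I$ is smaller, than under $\pi_0$ by at least $cb^{\gamma+2\theta}$.

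The bumps are orthogonal, and $m^2=\langle u_j,u_j\rangle/\sigma^2\le\nu$. Let $f_0$ and $f_1$ be the densities of the standardized coordinate of $Y-h_*$ along $u_j$ under the two priors. Then $f_0\ge\varphi/2$, and the Hermite expansion gives
\[
\int\frac{(f_1-f_0)^2}{f_0}\le2\sum_{i\ge2}\frac{(p-p^i)^2m^{4i}}{(2i)!}\le2p^2\nu^4 .
\]
The Kullback--Leibler divergence between the two mixtures is therefore at most
\[
2Mp^2\nu^4\le b^{4\theta-1+4e}=b^e\to0 .
\]
It follows that, under the mixture generated by $\pi_0$, an honest interval has length at least $cb^{\gamma+2\theta}$ with probability at least $1-2\delta-o(1)$. So some $h$ in the support of $\pi_0$ has $\E_h|\CC|\ge cb^{\gamma+2\theta}$. This exceeds the right side of (\ref{small}) by a factor of order $b^{-e/2}$, which is a positive power of $n$. Theorem~\ref{th-sharp} is proved. \qed

\section{Non-normal errors}\label{sec-errors}

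In applications, neither the law nor the variance of the errors is usually known. A bound on their fourth moment is enough for an asymptotic version of Theorem~\ref{th-adapt}.

\begin{proposition}\label{prop-err}
Let $Y_i=h(t_i)+\varepsilon_i$, where the errors are i.i.d.\ with mean zero and $\E\varepsilon_i^4\le K^2$ for a known $K$. There is a randomized interval whose coverage is at least $1-\delta-Cn^{-1/10}$ on $\HH_\gamma(L)$. Under the conditions of Theorem~\ref{th-adapt}, and for every $y>0$, its length exceeds $yC(1+R^2)\Psi_{n/C}(h)$ with probability at most $1/y+Cn^{-1/10}$. Here the constants depend on $K$ in place of $\sigma$.
\end{proposition}

\begin{proof}
First add independent standard normal noise to the data, so that the error variance $s^2$ lies in $[1,K+1]$. Estimate it by the average of $(Y_{3i}-2Y_{3i-1}+Y_{3i-2})^2/6$, truncated at $K+1$. This estimator $\widehat s^2$ has mean squared error at most $C/n$. Next add to each observation independent normal noise of variance $K+2-\widehat s^2$, and then once more of variance $1$. Apply the procedure of Section~\ref{sec-adapt} with $\sigma^2=K+3$.

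That procedure uses the data only through their projection under $\Pi_{k_1}$, which has three coordinates for each of $M=2^{k_1}\le Cn^{2/5}$ cells. In an orthonormal basis, its noise is
\[
X+(K+2-\widehat s^2)^{1/2}\zeta+\zeta',
\]
where $X$ comes from the errors of variance $s^2$, and $\zeta,\zeta'$ are independent standard normal vectors.

We use the following consequence of Theorem 11 of Bonis (2020). If $X_1,\dots,X_N$ are independent centred vectors in $\mathbb R^3$ with average covariance equal to the identity and with bounded fourth moments, then the squared $2$-Wasserstein distance between the law of $N^{-1/2}\sum X_i$ and the standard normal law is at most $C/N$. By (\ref{norms}), this applies to each cell with $N\asymp n/M$. Hence $X$ can be coupled with a standard normal vector $\xi$ so that $\E\|X-s\xi\|^2\le CM^2/n$.

The first two noise terms therefore differ from $s\xi+(K+2-s^2)^{1/2}\zeta$ by at most $CM/\sqrt n$ in expected norm. Adding the independent vector $\zeta'$ turns this into a bound $CM/\sqrt n\le Cn^{-1/10}$ on the total variation distance from the normal model. Theorem~\ref{th-adapt} and Markov's inequality finish the proof.
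\end{proof}

\section{Summary and concluding notes}\label{sec-end}

Chen et al.\ (2018) showed that the index of increase can be estimated from noisy data, and they asked how often one has to measure. For normal errors and a known H\"older ball, we have answered this question function by function, within the ball of half the radius and up to constants and the endpoint term $r_n$. The attainable precision is governed by the amount of time that the slope spends near zero. One interval attains this precision at all functions with a quarter of a derivative to spare, and no smaller surplus suffices for the index or the total variation. The positive results hold for every convex Lipschitz functional of the slope.

Our constants have not been optimized, and we have not studied the interval numerically. Theorem~\ref{th-sharp} shows that the price of adaptation below the threshold is a power of $n$, but it does not identify the exact power. Its least favourable functions are increasing, and so a smaller surplus may suffice when attention is restricted to functions with turning points.

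\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.
\item Armstrong, T.B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.} 47, 1893--1927.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860. Theorem numbering as in arXiv:1905.13615.
\item Bull, A.D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields} 156, 889--919.
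\item Cai, T.T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. \emph{Ann. Statist.} 52. arXiv:2305.00164.
\item Cai, T.T. and Low, M.G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32, 1805--1840.
\item Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.
\item Chen, L., Davydov, Y., Gribkova, N. and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. \emph{Math. Methods Statist.} 27, 83--102. arXiv:1712.09661.
\item Chen, L. and Zitikis, R. (2017). Measuring and comparing student performance: a new technique for assessing directional associations. \emph{Education Sciences} 7, 77.
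\item Davydov, Y. and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \emph{Mod. Stoch. Theory Appl.} 4, 219--231.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177, 1243--1294.
\item Ingster, Yu.I. (2001). On testing a hypothesis which is close to a simple hypothesis. \emph{Theory Probab. Appl.} 45, 310--323.
\item Ingster, Yu.I. and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
\item Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
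\item Low, M.G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738, 85--277. Springer, Berlin.
\item Pratt, J.W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.} 46, 429--455.
\item Wilson, M. (2008). \emph{Weighted Littlewood--Paley Theory and Exponential-Square Integrability}. Lecture Notes in Math. 1924. Springer, Berlin.
\end{list}

\end{document}
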